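# The Cost of Unrestricted Interference in Testing Direct Relative Risks with Longitudinal Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Participants in a micro-randomized trial may affect one another in ways that nobody can model. We ask how much this costs when testing, with finite-sample validity, that no participant's own treatment changes their binary outcome. The network along which current treatments may spill over is known, but the form of the interference and all carryover are unrestricted. Power is evaluated at independent outcomes with risk difference $\delta$.

We first show that interference alone can reproduce such data exactly, with probability $1/(1+\delta)$ per cluster and decision point, for any cluster size and design. This requires $\delta\le1/2$ and risk ratios of at most four. Under Bernoulli randomization, and as the relative risk tends to one, we then find the optimal error exponent for clustered trials, including its constant. Interference costs nothing up to a critical cluster size, beyond which the information in a cluster can at most double.

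For any network with average degree $d$, we give a valid test that runs in linear time. In the same regime its exponent per participant is at least $(1-o(1))\,\delta^2/(2v+d\delta)$, where $v$ is the usual variance without interference. This is within a factor $16/25$ of the best guarantee possible in terms of $d$.

## 1. Introduction

A micro-randomized trial (MRT) randomizes each participant many times and records a short-term outcome after each randomization. The outcome is often binary, and effects are then reported as relative risks (Qian et al., 2021). Shi, Wu and Dempsey (2022) extended this analysis to clusters within which interference is unrestricted. Their inference is asymptotic in the number of clusters, and they left overlapping communities and general networks open.

Their framework raises a basic question. If interference can take any form, how much can a large group of interacting participants tell us about a direct effect?

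### 1.1 Motivating Example

Shi et al. (2022) analyze the Intern Health Study, whose participants belong to 321 institutions and 42 specialties. Daily survey completion was 0.344 with a notification and 0.367 without. Their standard error for the direct effect changes with the clustering, and they find little evidence of a pairwise indirect effect.

An investigator would like to know three things:

- Could interference alone have produced such a difference?
- Does a null pairwise indirect effect rule this out?
- Can one allow for interference within institutions and within specialties at once without losing most of the power?

### 1.2 Main Contribution

Let $N$ be the number of participants and $T$ the number of decision points. We require validity under all interference on a known network and measure power at independent outcomes.

1. **An exact limit for every design.** For $\delta\le 1/2$ and risk ratios of at most four, a level-$\alpha$ test with $M$ clusters has power at most $\alpha(1+\delta)^{MT}$. Whenever it is below one, this bound is attained as the clusters grow (Theorem 1, Corollary 1).
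2. **A critical cluster size.** Under Bernoulli randomization and for relative risks near one, a cluster of size $G$ carries information $G\delta^2/(2v)$ if $G\le v/\delta$, and $\delta-v/(2G)$ otherwise (Theorem 2). The first expression is the information without interference.
3. **An exact test for every network.** In the same regime, a new test needs $NT$ of order $(v+d\delta)\delta^{-2}\log(1/\alpha)$, and this order cannot be improved (Theorem 3, Corollary 2). The result includes single experiments, $T=1$.

Section 2 gives the setting and earlier work. Section 3 shows how interference imitates a direct effect, and Section 4 develops the tests. Section 5 returns to the example. All proofs are in the Supporting Information.

## 2. Preliminaries

### 2.1 Micro-Randomized Trials on a Network

At time $t$, participant $j$ receives $A_{t,j}\in\{0,1\}$ and then has outcome $Y_{t,j}\in\{0,1\}$. Let $H_t$ be the observed history before $A_t$.

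Let $\mathcal N_j$ be a known set of other participants whose *current* treatments may affect $j$. The network may be directed. Its average degree is $d=N^{-1}\sum_j|\mathcal N_j|$. A *clique* is a set whose members all belong to one another's neighborhoods. A *clustered trial* is a disjoint union of cliques.

**Assumption 1.** There are increasing $\sigma$-fields $\mathcal F_t$, containing $H_t$ and possibly unobserved variables, with two properties.

- The law of $A_t$ given $\mathcal F_t$ is known and depends only on $H_t$.
- Given $\mathcal F_t$ and $A_t=a$, the outcomes are independent with risks $\mu_{t,j}(a)$ that depend on $a$ only through $a_j$ and $(a_k)_{k\in\mathcal N_j}$.

We may put the whole table of potential outcomes in $\mathcal F_t$. The risks are then 0 or 1, and the independence requirement is vacuous. Dependence on anyone's past is unrestricted.

For $\rho>0$, the hypothesis that no direct relative risk exceeds $\rho$ is

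$$
\mathcal H(\rho):\qquad \mu_{t,j}(1,a_{-j})\le\rho\,\mu_{t,j}(0,a_{-j})\quad\text{for all }t,\ j,\ a_{-j}.
$$

The *sharp null* $\mathcal H_0\subset\mathcal H(1)$ consists of fixed tables in which $Y_{t,j}$ never depends on $A_{t,j}$. Effects in the opposite direction are handled by exchanging the arms.

As in sample size calculations for MRTs (Liao et al., 2016), we evaluate power under a simple working model. In the *benchmark* $P$, outcomes are independent given the treatments, with risk $q_1$ under treatment and $q_0<q_1$ under control. When all treatments are independent Bernoulli($p$), put

$$
\delta=q_1-q_0,\qquad \varepsilon=\frac{q_1}{q_0}-1,\qquad v=\frac{q_1(1-q_1)}{p}+\frac{q_0(1-q_0)}{1-p}.
$$

Let $\alpha_T$ be the smallest level of a test, possibly randomized, with power at least $1/2$ under $P$. The *information per decision point* is the exponent

$$
\mathcal I=\lim_{T\to\infty}T^{-1}\log(1/\alpha_T).
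$$

Each bound on $\mathcal I$ below holds for both the lower and the upper limit. It also holds whether the level is required over $\mathcal H_0$ or over $\mathcal H(1)$.

### 2.2 Existing Inferential Methods

Three approaches allow for interference of unspecified form.

**Asymptotic methods** use robust variances (Shi et al., 2022). Sävje, Aronow and Hudgens (2021) prove consistency under limited unknown interference and inflate the variance by a measure of its extent. Li and Wager (2022) study network interference in MRTs.

**Concentration inequalities** give finite-sample validity (Tchetgen Tchetgen and VanderWeele, 2012; Janson, 2004). Bounds of Hoeffding type require $NT$ of order $G/\delta^2$ for clusters of size $G$.

**Conditional randomization tests** are exact (Athey, Eckles and Imbens, 2018; Basse, Feller and Toulis, 2019). If one tests $\mathcal H_0$ by fixing the treatments of each focal unit's neighbors, only one member of each cluster can be focal. This again costs a factor $G$.

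Kandiros, Harshaw and Sävje (2026) develop minimax theory for worst-case estimation error in network experiments. Our question is different: we require validity everywhere and ask for the best power at a well-behaved alternative. We know of no earlier determination of that power.

We borrow several ideas.

- Testing a bounded mean by betting is standard (Waudby-Smith and Ramdas, 2024; Grünwald, de Heide and Koolen, 2024). So is the fact that the least favorable law may put an atom at the end of the support (Honda and Takemura, 2010).
- Section 3 adapts coding strategies from hat-guessing puzzles (Ebert, Merkle and Vollmer, 2003; Buhler et al., 2011).
- The network test combines sequential importance sampling (Rosenbluth and Rosenbluth, 1955) with the random-order construction of independent sets (Alon and Spencer, 2016). Kandiros et al. (2024) use a related priority rule at the design stage.

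## 3. Interference Can Imitate a Direct Effect

Under $\mathcal H_0$, each outcome is a function of other people's treatments. It resembles a player's guess of their own hat color after seeing everyone else's. Players cannot beat chance on average, but they can arrange to make all their excess errors on the same few occasions. The next theorem does this so that every other occasion follows the benchmark exactly.

**Theorem 1.** *Suppose that*

$$
0<q_0<q_1<1,\qquad \delta\le\tfrac12,\qquad q_1\le4q_0,\qquad 1-q_0\le4(1-q_1). \tag{1}
$$

*For every $G\ge1$ there is a random table $y:\{0,1\}^G\to\{0,1\}^G$ such that $y_j(a)$ never depends on $a_j$ and, for every $a$,*

$$
y(a)\ \sim\ \frac1{1+\delta}\bigotimes_{j=1}^G\mathrm{Bernoulli}(q_{a_j})\ +\ \frac{\delta}{1+\delta}\,\mathrm{PointMass}(\mathbf 1-a). \tag{2}
$$

**Corollary 1.** *Assume (1), and suppose the participants can be partitioned into $M$ cliques. Under any design, including dependent and adaptive ones, every test of level $\alpha$ for $\mathcal H_0$ has power at most*

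$$
\min\{1,\ \alpha(1+\delta)^{MT}\}
$$

*under $P$. Consider a clustered trial with Bernoulli($p$) randomization and fixed $M$ and $T$. As all cluster sizes tend to infinity, a randomized test of level $\alpha$ for $\mathcal H(1)$ attains this power in the limit.*

**Remark 1.** Averaged over the table in (2), $\Pr\{y_j(a)=1\}=q_1/(1+\delta)$ for every $a$. If the tables are drawn independently across clusters and times, the direct and pairwise indirect effects of Shi et al. (2022) are therefore exactly zero. A null pairwise indirect effect does not exclude this imitation.

## 4. Inference

From now on, treatments are independent given $\mathcal F_t$, with known probabilities $p_{t,j}\in(0,1)$. We suppress $t$. For any $c\in[0,1]$ chosen from the past, define

$$
U_j=\frac{A_jY_j}{\rho p_j}+\frac{(1-A_j)(1-Y_j)}{1-p_j},\qquad
B_j=\frac{cA_j}{p_j}+\frac{(1-c)(1-A_j)}{1-p_j},
$$

$$
X_j=U_j-B_j=\frac{(A_j-p_j)(\rho^{-A_j}Y_j-c)}{p_j(1-p_j)}.
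$$

Up to scale, $X_j$ is the summand of the usual estimating equation for a marginal relative risk. We combine these terms into a nonnegative score $E_t$ in one of two ways.

**Cluster score.** In a clustered trial, let $E_t$ be the product over clusters of

$$
1+\frac{\lambda}{G}\sum_{j\text{ in the cluster}}g_jX_j. \tag{3}
$$

Here $G$ is the cluster size, and $g_j\in[0,1]$ may depend on the treatments of the *other* members. The stake $\lambda\ge0$ must satisfy $(\lambda/G)\sum_jg_jB_j\le1$ for every assignment.

**Network score.** Choose an order of the participants and stakes $0\le r_j\le\min(p_j,1-p_j)/2$, without using the current data. Start with $E_t=1$ and everyone eligible. Visit the participants in order, skipping those who are no longer eligible. At an eligible participant $j$:

1. Multiply $E_t$ by $1+r_jX_j$.
2. With probability $r_jU_j/(1+r_jX_j)$, declare $j$ a *blocker* and make all later members of $\mathcal N_j$ ineligible.

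Step 1 is the bet one would place without interference. Step 2 occasionally discards a neighborhood, at a data-dependent rate that exactly compensates for interference. Given the order, the procedure takes $O(N+Nd)$ operations.

**Lemma 1.** *Under Assumption 1 and $\mathcal H(\rho)$, both scores satisfy $\mathbb E(E_t\mid\mathcal F_t)\le1$. Hence rejecting as soon as $\prod_{s\le t}E_s\ge1/\alpha$ has level $\alpha$ for all $N$ and $T$.*

Inverting these tests gives confidence sets for a common direct relative risk. Validity does not depend on good choices of $c$ or the stakes.

For the power results we take $\rho=1$ and the following regime.

**Assumption 2.** Treatments are independent Bernoulli($p$) with $p$ fixed, and $0<q_0\le\bar q$ for a fixed $\bar q<1$.

All $o(1)$ terms refer to $\varepsilon\downarrow0$. They are uniform in $q_0$, $N$ and the network, so rare outcomes are included.

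### 4.1 Clustered Trials

Define

$$
h_G(\delta)=\max_{0\le\lambda\le1}\Big(\lambda\delta-\frac{\lambda^2v}{2G}\Big)=
\begin{cases}
G\delta^2/(2v), & G\le v/\delta,\\[2pt]
\delta-v/(2G), & G>v/\delta.
\end{cases}
$$

**Theorem 2.** *Under Assumptions 1 and 2, a clustered trial with cluster sizes $G_1,\dots,G_M$ has*

$$
\mathcal I=(1+o(1))\sum_{m=1}^Mh_{G_m}(\delta),
$$

*and a cluster score attains this exponent. The upper bound also holds for every network that can be partitioned into cliques of these sizes.*

The critical cluster size is

$$
G^\star=\frac v\delta=(1+o(1))\,\frac{1-q_0}{p(1-p)\,\varepsilon}.
$$

Below $G^\star$, protection against all interference is free to first order. A cluster of size $G^\star$ carries information $\delta/2$, and no cluster carries more than $\delta$.

**Remark 2.** With $g_j\equiv1$, the cluster score remains valid under a weaker hypothesis. It suffices that, for each cluster and time, the inequality in $\mathcal H(\rho)$ holds after averaging over members and over their peers' randomization.

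### 4.2 Overlapping Communities and General Networks

At each decision point, draw independent uniform variables $s_j\in[0,1]$ and visit participants in increasing order of $s_j$. Use

$$
c=(1-p)q_1+pq_0,\qquad r_j=r(s_j),\qquad r(s)=\frac{2\delta}{2v+d\delta(1-s)}. \tag{4}
$$

**Theorem 3.** *Under Assumptions 1 and 2, on every network with average degree $d$, the network score with (4) gives*

$$
\mathcal I\ \ge\ (1-o(1))\,\frac{N\delta^2}{2v+d\delta}. \tag{5}
$$

*In particular, $\mathcal I\sim N\delta^2/(2v)$ on every network when also $d\delta/v\to0$. For disjoint cliques of size $d+1$, the right side of (5) is at least $(16/25-o(1))\,\mathcal I$. For these cliques the ratio tends to one when $d\delta/v\to0$ or $d\delta/v\to\infty$.*

The cost of interference is thus governed by the degree *times the effect size*. The same order holds at conventional significance levels.

**Corollary 2.** *Under Assumptions 1 and 2, there are absolute constants $c_0,C_0>0$ and a number $\varepsilon_0(p,\bar q)>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $\alpha\le0.05$ and every $T\ge1$. Put*

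$$
n^\star=\frac{v+d\delta}{\delta^2}\,\log\frac1\alpha .
$$

*If $NT\ge C_0n^\star$, a network score gives a level-$\alpha$ test of $\mathcal H(1)$ with power at least $0.8$ under $P$ on every network with average degree $d$. If $NT<c_0n^\star$, no level-$\alpha$ test of $\mathcal H_0$ has that power on disjoint cliques of size $d+1$.*

### 4.3 Connection to the Standard MRT Analysis

The benchmark has no interference. When interference is present, the network score adapts to the variance it creates.

**Proposition 1.** *Fix the network, $p$, $c$ and a constant $C$, and use Bernoulli($p$) randomization with $\rho=1$. Suppose the risks $\mu_j(a)$ are nonrandom and the same at all times. Put*

$$
\tau_j(a)=\mu_j(1,a_{-j})-\mu_j(0,a_{-j}),\qquad \bar\tau=N^{-1}\sum_j\mathbb E\tau_j(A)>0,\qquad V=\operatorname{Var}\Big(\sum_jX_j\Big).
$$

*Suppose that $\max_{j,a}|\tau_j(a)|\le C\bar\tau$ and $V\ge1/C$. With a fixed order and $r_j=N\bar\tau/V$, the network score satisfies, as $\bar\tau\to0$,*

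$$
\mathbb E\log E_t=\frac{N^2\bar\tau^2}{2V}+O(\bar\tau^3).
$$

The leading term is half the squared noncentrality, per decision point, of the Wald statistic with the correct robust variance.

## 5. Case Study

We use the summaries in Section 1.1 as planning values. This is not a reanalysis. In particular, it treats the daily randomizations as independent, whereas the study also had a weekly stage. Exchanging the arms gives $q_1=0.367$, $q_0=0.344$ and $p=0.625$. Hence $\delta=0.023$, $v\approx0.97$ and $G^\star\approx42$.

**Interference within institutions.** The average institution has about five participants. For clusters of this size, Theorem 2 indicates no first-order loss.

**Interference within institutions and specialties.** If the groups had equal sizes, the crossed network would have $d\approx40$. The leading term of (5) then retains about 68% of the information available without interference.

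**Interference throughout the cohort.** Corollary 1 applies with $M=1$. Power $0.8$ requires at least 122 days at level $0.05$, and at least 193 days at level $0.01$. No increase in enrollment and no change of design can lower these bounds.

## 6. Discussion

For testing a direct relative risk $1+\varepsilon$ near one, unrestricted interference is nearly free when the average degree is small compared with $1/\varepsilon$. In clusters much larger than this, further evidence must come from more clusters or more decision points.

The results have limits:

- The network, or a network containing it, must be known.
- Optimality is proved for the null value $\rho=1$, for proximal outcomes and at the independent benchmark.
- Our hypotheses concern the enrolled participants given their history. They do not address the superpopulation average of Shi et al. (2022), for which persistent differences between clusters add uncertainty.
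- For general networks, we have not closed the factor $16/25$ at intermediate values of $d\delta/v$.
- We have not studied the tests by simulation.

## 7. Supporting Information

We use two standard results.

- *Ville's inequality.* A nonnegative supermartingale started at one ever reaches $1/\alpha$ with probability at most $\alpha$.
- *Stein's lemma* (Cover and Thomas, 2006). For laws $P\ll Q$ on a finite set, a test with power at least $1/2$ under $P^{\otimes T}$ rejects under $Q^{\otimes T}$ with probability at least $\exp\{-T\,\mathrm{KL}(P\|Q)-o(T)\}$.

### 7.1 Proof of Theorem 1

Let $k=\lfloor1/\delta\rfloor\ge2$, and put

$$
\theta=\frac{(k+1)\delta}{1+\delta},\qquad z=\frac{kq_0-(1-\theta)q_1}{k-1}.
$$

Since $k\delta\le1<(k+1)\delta$, we have $0\le1-\theta=(1-k\delta)/(1+\delta)\le\delta\le1/k$. The identity $\theta-(1-\theta)\delta=k\delta$ gives

$$
\frac{(1-\theta)q_1}{k}+\frac{k-1}{k}\,z=q_0,\qquad
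\frac{\theta+(1-\theta)q_0}{k}+\frac{k-1}{k}\,z=q_1. \tag{6}
$$

By (1), $kq_0\ge q_1/k$, so $z\ge0$. The second identity in (6) and condition (1) give

$$
(k-1)(1-z)=k(1-q_1)-(1-\theta)(1-q_0)\ge0.
$$

Thus $z\in[0,1]$.

*Construction.* Draw independently $w_0$ uniform on $\mathbb Z_{k+1}$, and $w_1,\dots,w_G$ uniform on $\mathbb Z_{k+1}\setminus\{0\}$. Give assignment $a$ the color $\chi(a)=w_0+\sum_ja_jw_j$. Also draw independent Bernoulli($\theta$) variables $\xi(a)$. Call $a$ *spoiled* if $\chi(a)=0$ and $\xi(a)=1$.

Consider an edge $(a^0,a^1)$ of the cube whose endpoints differ only in coordinate $j$, with $a^0_j=0$. The endpoints have different colors, so at most one has color zero. Given $w$ and $\xi$, label the edges independently by Bernoulli variables with the following means.

| Condition | Mean of the label |
|---|---|
| $a^0$ is spoiled | $1$ |
| $a^1$ is spoiled | $0$ |
| $a^0$ has color zero and is not spoiled | $q_0$ |
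| $a^1$ has color zero and is not spoiled | $q_1$ |
| neither has color zero | $z$ |

Set $y_j(a^0)=y_j(a^1)$ equal to the label. Then $y_j$ does not depend on $a_j$.

*The law of $y(a)$.* Fix $a$. Its color is uniform and independent of $w_1,\dots,w_G$, so $a$ is spoiled with probability $\theta/(k+1)=\delta/(1+\delta)$.

Condition on $\chi(a)$ and $\xi(a)$. The colors $\chi(a)\pm w_j$ of the $G$ neighbors are independent and uniform over the other $k$ colors. The neighbors' variables $\xi$ are also independent. Hence $y_1(a),\dots,y_G(a)$ are conditionally independent. There are three cases.

- If $a$ is spoiled, then $y(a)=\mathbf 1-a$.
- If $a$ has color zero and is not spoiled, then $y_j(a)$ has mean $q_{a_j}$.
- If $\chi(a)\ne0$, each neighbor has color zero with probability $1/k$. The mean of $y_j(a)$ is the left side of the first identity in (6) when $a_j=0$, and of the second when $a_j=1$. It again equals $q_{a_j}$.

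This proves (2). ∎

### 7.2 Proof of Corollary 1

Draw independent tables from Theorem 1 for each clique and time. Every realization belongs to $\mathcal H_0$. Let $Q$ be the resulting law of the data.

Given the past and the current assignment, each outcome vector has $Q$-probability at least $(1+\delta)^{-M}$ times its $P$-probability. The assignment probabilities are the same under both laws. Hence $P\le(1+\delta)^{MT}Q$. A level-$\alpha$ test rejects with $Q$-probability at most $\alpha$, which proves the bound.

For attainment, use (3) with $\rho=1$, $c=p$, $g_j=1$ and $\lambda=1$. Then $B_j=1$, and the factor is $G^{-1}\sum_jU_j$. Under $P$ it converges in probability to $1+\delta$. Reject with probability $\min(1,\alpha\prod_tE_t)$. Lemma 1 gives level $\alpha$, and bounded convergence gives the limiting power. ∎

### 7.3 Proof of Lemma 1

Condition on $\mathcal F_t$, the order and the stakes. We have $U_j\ge0$ and $\mathbb EB_j=1$. Under $\mathcal H(\rho)$,

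$$
\mathbb E(U_j\mid A_{-j})=1+\mu_j(1,A_{-j})/\rho-\mu_j(0,A_{-j})\le1. \tag{7}
$$

*Cluster score.* Each factor (3) is nonnegative by the condition on $\lambda$. Since $g_j$ does not depend on $A_j$, (7) shows that its mean is at most one. The factors are independent across clusters.

*Network score.* For a possible set $S$ of blockers, let $R(S)$ be the participants outside $S$ who are eligible when visited. This set is determined by $S$ and the order. An eligible participant fails to become a blocker with probability $(1-r_jB_j)/(1+r_jX_j)$. The denominators cancel against the factors in Step 1, so

$$
\mathbb E(E_t\mid A,Y)=\sum_S\ \prod_{j\in S}r_jU_j\prod_{j\in R(S)}(1-r_jB_j). \tag{8}
$$

Fix $S$. Given $A$, the outcomes are independent, so each $U_j$ can be replaced by $u_j(A)=\mathbb E(U_j\mid A)\ge0$. This depends only on $A_j$ and the treatments in $\mathcal N_j$.

Let $l$ be the last member of $S$. It lies in no $\mathcal N_j$ with $j\in S$, since otherwise it would have been ineligible. Thus $u_l$ is the only factor that involves $A_l$. By (7), its average over $A_l$ is at most one. All factors are nonnegative, so we may remove $u_l$ and repeat the argument through $S$.

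The remaining factors are independent with means $1-r_j$. Therefore

$$
\mathbb EE_t\le\sum_S\ \prod_{j\in S}r_j\prod_{j\in R(S)}(1-r_j)=1.
$$

The last sum is the total probability of the procedure in which each eligible $j$ becomes a blocker with probability $r_j$. Ville's inequality completes the proof. ∎

### 7.4 Proof of Theorem 2

Here and in Section 7.5, $C$ depends only on $p$ and $\bar q$. Put $\kappa=1/\min(p,1-p)$. Assumption 2 gives

$$
v=(1+O(\varepsilon))\frac{q_0(1-q_0)}{p(1-p)},\qquad \delta/v\le C\varepsilon,\qquad \delta\le\varepsilon .
$$

For a clique of size $G$, write $\lambda=\min(1,G\delta/v)$ and $h=h_G(\delta)$. Then

$$
\lambda^2v/G\le\lambda\delta\le2h,\qquad \lambda/G\le C\varepsilon. \tag{9}
$$

**Upper bound.** Put

$$
u=\lambda v/G\le\delta,\qquad q_0'=q_0+pu,\qquad q_1'=q_1-(1-p)u.
$$

Then $q_1'-q_0'=\delta-u$. If $u<\delta$, apply Theorem 1 to $(q'_0,q'_1)$, which satisfies (1) for small $\varepsilon$. If $u=\delta$, use independent outcomes with the common risk $q_0'$.

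In either case we obtain a mixture $Q$ of sharp-null tables. It dominates $(1+\delta-u)^{-1}$ times the benchmark with risks $(q'_0,q'_1)$. Write $\mathrm{kl}$ for the Bernoulli divergence. For one clique at one time,

$$
\begin{aligned}
\mathrm{KL}(P\|Q)&\le\log(1+\delta-u)+G\{p\,\mathrm{kl}(q_1\|q_1')+(1-p)\,\mathrm{kl}(q_0\|q_0')\}\\
&\le\delta-u+(1+o(1))\frac{Gu^2}{2v}=(1+o(1))\,h.
\end{aligned} \tag{10}
$$

The second line uses $\mathrm{kl}(x\|x')\le(x-x')^2/\{2\min_{q\in[q_0,q_1]}q(1-q)\}$ for $x,x'\in[q_0,q_1]$.

Take independent copies across cliques and times, and apply Stein's lemma. This argument does not require the absence of edges between cliques.

**Lower bound.** Take $c=(1-p)q_1+pq_0$. Under $P$ we then have $\mathbb E(X_j\mid A)=\delta$. Write $X_j=\delta+\zeta_j$. Given $A$, the $\zeta_j$ are independent and centered, and

$$
\mathbb E\zeta_j^2=v,\qquad \operatorname{Var}(\zeta_j\mid A)\le\kappa v,\qquad |X_j|,\,|\zeta_j|\le\kappa .
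$$

Let $W=G^{-1}\sum_jg_jX_j$. We use the factor $1+\lambda'W$, chosen in two cases.

*Case 1: $\lambda\le1/(2\kappa)$.* Take $g_j=1$ and $\lambda'=\lambda$. Then $\lambda'W\ge-1/2$.

*Case 2: $\lambda>1/(2\kappa)$.* By (9), $G\to\infty$ uniformly. Let $K_{-j}$ be the number of treated members other than $j$, and take

$$
g_j=\mathbf 1\{|K_{-j}-pG|\le G^{2/3}\},\qquad \lambda'=\frac{\lambda}{1+3\kappa G^{-1/3}}.
$$

If some $g_j$ equals one, the treated fraction is within $2G^{-1/3}$ of $p$. It follows that $G^{-1}\sum_jg_jB_j\le1+2\kappa G^{-1/3}$ for every assignment. The stake is therefore allowed, and $1+\lambda'W\ge G^{-1/3}$ for large $G$.

In both cases $\lambda'=(1-o(1))\lambda$ and $\mathbb Eg_j=1-o(1)$. Write $W=\delta\bar g+\bar\zeta$, where $\bar g=G^{-1}\sum_jg_j$ and $\bar\zeta=G^{-1}\sum_jg_j\zeta_j$. Conditioning on $A$ gives

$$
\mathbb EW=(1-o(1))\delta,\qquad \mathbb EW^2\le\delta^2+\frac vG,\qquad \mathbb E\bar\zeta^4\le C\Big(\frac{v^2}{G^2}+\frac{v}{G^3}\Big).
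$$

By (9), $\lambda^2\mathbb EW^2\le Ch$ and $\lambda^4\mathbb EW^4\le C\varepsilon h$. The Cauchy–Schwarz inequality then gives $\lambda^3\mathbb E|W|^3=o(h)$.

For $x\ge-1/2$,

$$
\log(1+x)\ge x-x^2/2-|x|^3. \tag{11}
$$

The event $\lambda'W<-1/2$ can occur only in Case 2. It implies $\bar\zeta<-1/2$, so its probability is at most $Cv/G^2$. On this event the right side of (11) is negative and the left side is at least $-\log G$. The resulting error is at most $Cv\log G/G^2$. This is $o(h)$, because $h\ge v/(8\kappa^2G)$ in Case 2. Hence

$$
\mathbb E\log(1+\lambda'W)\ge\lambda\delta-\frac{\lambda^2v}{2G}-o(h)=(1-o(1))\,h.
$$

Sum over clusters. Under $P$, the variables $\log E_t$ are bounded, independent and identically distributed. The law of large numbers and Lemma 1 give $\mathcal I\ge\mathbb E\log E_t$. ∎

### 7.5 Proof of Theorem 3

All stakes in (4) are at most $\delta/v\le C\varepsilon$, so they are allowed for small $\varepsilon$. For $0\le r\le\delta/v$, use (11), $\mathbb EX_j^2=v+\delta^2$ and $\mathbb E|X_j|^3\le Cv$ to obtain

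$$
\ell(r):=\mathbb E\log(1+rX_j)\ge(1-C\varepsilon)\big(r\delta-r^2v/2\big)\ge0. \tag{12}
$$

Give every participant, eligible or not, a *mark* with probability $r_jU_j/(1+r_jX_j)$. The blockers are then the marked participants who are eligible. Under $P$, the tuples $(s_j,A_j,Y_j,\text{mark}_j)$ are independent. Since $\mathbb EU_j=1+\delta$,

$$
\Pr(j\text{ is marked}\mid s_j)\le(1+C\varepsilon)\,r(s_j). \tag{13}
$$

Let $d_k=\#\{j:k\in\mathcal N_j\}$. The average of the $d_k$ is $d$. Participant $k$ is eligible if none of these $d_k$ participants is both earlier and marked. With $L(s)=\int_0^sr\le C\varepsilon$, this gives

$$
\Pr(k\text{ is eligible}\mid s_k=s)\ge\{1-(1+C\varepsilon)L(s)\}^{d_k}\ge e^{-(1+\eta)d_kL(s)},
$$

where $\eta=O(\varepsilon)$. Given $s_k$, the eligibility of $k$ is independent of $X_k$. Sum over $k$ and apply Jensen's inequality:

$$
\mathbb E\log E_t\ge N\int_0^1e^{-(1+\eta)dL(s)}\,\ell(r(s))\,ds. \tag{14}
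$$

Put $b(s)=2v+d\delta(1-s)$. Then $r=2\delta/b$ and

$$
e^{-dL(s)}=\frac{b(s)^2}{b(0)^2}\ge(1-s)^2 .
$$

Define

$$
f(s)=e^{-dL(s)}\big(r(s)\delta-r(s)^2v/2\big)=\frac{2\delta^2\{b(s)-v\}}{b(0)^2}.
$$

We have $0\le f\le2\delta^2/b(0)$ and $\int_0^1f=\delta^2/b(0)$. By (12) and (14),

$$
\mathbb E\log E_t\ge(1-C\varepsilon)N\int_0^1f(s)(1-s)^{2\eta}\,ds\ge(1-C\varepsilon)(1-4\eta)\,\frac{N\delta^2}{2v+d\delta}.
$$

The law of large numbers and Lemma 1 prove (5).

Partitioning into singletons in Theorem 2 gives $\mathcal I\le(1+o(1))N\delta^2/(2v)$ on every network. This proves the claim for $d\delta/v\to0$.

For cliques of size $G=d+1$, put $x=G\delta/v$. The ratio of $N\delta^2/(2v+G\delta)$ to $(N/G)h_G(\delta)$ is

$$
\frac{2}{x+2}\quad(x\le1),\qquad\qquad \frac{1}{1+\frac{3}{2x}-\frac1{x^2}}\quad(x>1).
$$

Its minimum is $16/25$, at $x=4/3$. It tends to one as $x\to0$ and as $x\to\infty$. ∎

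### 7.6 Proof of Corollary 2

*Sufficiency.* Use a fixed order, $c$ as in (4), and the constant stake $r=\delta/\{40(v+d\delta)\}$. Put $\Lambda=NTr\delta$. For small $\varepsilon$, (12) gives $\ell(r)\ge r\delta/2$. Also

$$
\mathbb E\log^2(1+rX_j)\le4r^2(v+\delta^2)\le8r\delta .
$$

By (13), the expected fraction of visits at which the participant is ineligible is at most $2dr\le1/20$. With probability at least $0.9$, at least half of all visits are therefore to eligible participants.

Along the order of visits, $\sum_t\log E_t$ is $\ell(r)$ times the number of eligible visits, plus a martingale with variance at most $8\Lambda$. Chebyshev's inequality gives

$$
\Pr\Big(\sum_t\log E_t<\Lambda/8\Big)\le0.1+512/\Lambda .
$$

The power is at least $0.8$ once $\Lambda\ge\max\{5120,\ 8\log(1/\alpha)\}$. This holds for a sufficiently large absolute constant $C_0$.

*Necessity.* Use the null mixture from (10), with $G=d+1$. We have

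$$
\frac{h_G(\delta)}{G}\le\min\Big(\frac{\delta^2}{2v},\frac\delta G\Big)\le\frac{2\delta^2}{v+d\delta}.
$$

For small $\varepsilon$, the divergence for the whole trial is thus at most $4NT\delta^2/(v+d\delta)$. By data processing, power $0.8$ at level $\alpha\le0.05$ requires divergence at least

$$
0.8\log(1/\alpha)-\log2\ge\tfrac12\log(1/\alpha).
$$

Take $c_0=1/8$. ∎

### 7.7 Proof of Proposition 1

Number the participants in the order visited, and write $r=N\bar\tau/V=O(\bar\tau)$. Given the data, $j$ is ineligible with probability

$$
r\sum_{k<j:\ j\in\mathcal N_k}U_k+O(r^2).
$$

Expanding the logarithms gives

$$
\mathbb E\log E_t=rN\bar\tau-\frac{r^2}{2}\sum_j\mathbb EX_j^2-r^2\sum_{k<j:\ j\in\mathcal N_k}\mathbb E(U_kX_j)+O(r^3).
$$

Now $U_k=X_k+B_k$. Averaging first over $A_j$ gives $\mathbb E(B_kX_j)=\mathbb E\{B_k\tau_j(A)\}=O(\bar\tau)$.

If $j\notin\mathcal N_k$, then $\mathbb E(X_k\mid A)$ does not involve $A_j$. Conditional independence of the outcomes and the same averaging give $\mathbb E(X_kX_j)=O(\bar\tau)$.

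We may therefore replace $U_k$ by $X_k$ and sum over all pairs $k<j$, at a cost of $O(\bar\tau^3)$. This yields

$$
\mathbb E\log E_t=rN\bar\tau-\frac{r^2V}{2}+O(\bar\tau^3)=\frac{N^2\bar\tau^2}{2V}+O(\bar\tau^3).\qquad∎
$$
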